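# Data Rates for Guaranteed Performance of Linear Systems Under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the least data rate at which a linear plant $\dot x=Ax+Bu+v$ with a bounded disturbance can meet a quadratic performance specification. The channel has no errors or delays, and the rate counts the information in transmission times as well as in packets. We prove a lower bound for every plant: the classical entropy of $A$ plus a frequency integral of the logarithms of the large singular values of the disturbance response. Suppose that unquantized linear feedback meets a mean-square specification with an $H_\infty$ margin $\eta$. Then an event-triggered design attains the bound up to factors, in the rate and in the disturbance level, that depend only on $\eta$. If also $\operatorname{tr}A\ge0$, the least rate is within such factors of the trace $H$ of the solution of one Riccati equation. If unquantized linear feedback meets a pointwise-in-time specification with margin $\eta$, periodic packets of fixed size meet it at a rate of order $\eta^{-2}H\Lambda^2$. Here $\Lambda$ is logarithmic in the dimension and in the size of $A$ relative to $H$. For $\operatorname{tr}A\ge0$, event-triggering can therefore save at most a factor of order $\eta^{-2}\Lambda^2$. An example shows that the pointwise specification can require a rate of order $H\sqrt\Lambda$.

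## I. Introduction

The data-rate theorem says how much information a feedback loop needs to keep a linear plant bounded. Its answer depends only on the unstable eigenvalues. A designer usually needs more: the state must respect a given bound despite a disturbance of a given size. This paper estimates the price of that requirement for multivariable plants, and asks how much of it state-based transmission can save.

*Literature Review:* Tallapragada and Cortés [1] design event-triggered controllers that keep a quadratic function of the state below a prescribed curve with a bounded number of bits per transmission. Their necessary rate comes from comparing volumes in the absence of disturbances. They leave open the rate under disturbances and its dependence on the feedback gain, and they ask what advantage state-based sampling offers. These questions are our starting point.

The threshold for boundedness is classical [2], [3]. For set invariance under bounded disturbances, the closest result is the lower bound of Tomar, Rungger and Zamani [4]. It is tight for certain scalar plants, but it sees the disturbance and constraint sets only through their volumes. Scalar performance limits appear in [5]. Recent work treats the $H_\infty$ rate-cost trade-off without process disturbances, with a scalar converse [6], and gives sufficient rates for input-to-state stability [7]. Rate-cost theory is better developed for stochastic disturbances [8], [9], [10], but its guarantees hold in expectation.

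Transmission times carry information, so the payload rate alone can fall below the classical threshold [11], [12]. We therefore count distinct control signals, as in invariance entropy [13]. Integrals of logarithms of singular values occur in the $\epsilon$-capacity of linear channels with energy-bounded inputs [14], [15]. That theory involves neither causal coding nor feedback.

*Statement of Contributions:* We work with two quantities defined in Section II, a frequency integral $E(s)$ and a Riccati trace $H$. Let $R_{\rm ms}$ and $R_{\rm pk}$ be the least rates for the mean-square and the pointwise specification over a delay-free channel. Our first contribution is the bound
$$R_{\rm pk}\ge R_{\rm ms}\ge E(1/3),$$
valid for every plant. Our second contribution consists of two deterministic designs. When unquantized linear feedback meets the respective specification with margin $\eta$, they give
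$$R_{\rm ms}\le c\,\eta^{-3}E(8/\eta),\qquad R_{\rm pk}\le c\,\eta^{-2}H\Lambda^2 ,$$
where $c$ is an absolute constant and $\Lambda$ is the logarithm defined in (4). If moreover $\operatorname{tr}A\ge0$, then
$$\frac H{80}\le R_{\rm ms}\le c\,\eta^{-4}H,\qquad \frac H{80}\le R_{\rm pk}\le c\,\eta^{-2}H\Lambda^2 .$$
The trace condition covers plants without stable modes and undamped mechanical systems.

The input matrix and the gain enter these bounds only through $\eta$. The pointwise design is periodic, which limits the possible benefit of event-triggering. Finally, we show that $\Lambda^2$ cannot be replaced by anything of smaller order than $\sqrt\Lambda$. To our knowledge, no earlier bounds for multivariable plants with persistent bounded disturbances match within dimension-free or logarithmic factors.

*Organization:* Section II states the problem and Section III proves the lower bound. Sections IV and V give the mean-square and pointwise designs. Section VI contains the example and Section VII concludes. Auxiliary lemmas are proved in the appendix.

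*Notation:* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Singular values are denoted by $\sigma_j$, and $\ln^+=\max\{\ln,0\}$. The sum of the positive real parts of the eigenvalues of $A$ is $h(A)$. The letter $c$ denotes positive absolute constants. Terms $O(\cdot)$ refer to a horizon $T\to\infty$. They may depend on the plant and the design, but not on the initial state or the disturbance. For a closed-loop signal $f$, let
$$\|f\|_{\rm pow}=\limsup_{T\to\infty}\ \sup_{x(0),\,v}\Big(\frac1T\int_0^T|f|^2\Big)^{1/2}.$$
Standard facts on Riccati equations and spectral factorization can be found in [16].

## II. Problem Statement

Consider the plant
$$\dot x=Ax+Bu+v,\qquad x\in\mathbb R^n,\quad |v(t)|\le\nu, \tag{1}$$
where $\nu>0$ and $v$ is measurable. The initial state lies in a known compact convex neighborhood $\mathcal X_0$ of the origin. As in [1], let $V(x)=x^TPx$ with $P\succ0$, and
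$$V_d(t)=(V_d(0)-V_0)e^{-\beta t}+V_0,\qquad V_d(0)\ge V_0>0,\quad\beta>0 .$$
We consider two specifications.

- **(PK)** $V(x(t))\le V_d(t)$ for all $t\ge0$, all $x(0)\in\mathcal X_0$ and all $v$.
- **(MS)** $\|P^{1/2}x\|_{\rm pow}^2\le V_0$.

The first is the objective of [1], and it implies the second.

An encoder observes $x$ and sends finite binary strings at times of its choosing. A decoder receives them instantly and generates a locally bounded input $u$ from the strings and their arrival times. Let $N(T)$ be the number of distinct input signals that can occur on $[0,T]$. The *data rate* of the scheme, in nats per unit time, is
$$R=\limsup_{T\to\infty}T^{-1}\ln N(T).$$
The infima of $R$ over schemes satisfying (PK) and (MS) are $R_{\rm pk}$ and $R_{\rm ms}$.

**Remark II.1** *(Payload and Timing).* Periodic packets of fixed size carrying $b$ bits per unit time have $R\le b\ln2$. Suppose instead that an event-triggered encoder sends at most $bT+O(1)$ bits by time $T$, with at most one nonempty packet per tick of a clock of resolution $\delta$. Counting the ways to distribute bits among ticks gives $R\le b\ln\big(2e(1+1/(b\delta))\big)$. Our lower bound thus also constrains the payload at every finite clock resolution. •

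No channel helps if the specification is unattainable with exact state feedback. Our designs assume a gain $K$, with $\bar A=A+BK$ Hurwitz, and a margin $\eta\in(0,1)$ satisfying the relevant one of the following conditions.

- **(F$_{\rm pk}$)** All solutions of $\dot x=\bar Ax+v$ with $x(0)\in\mathcal X_0$ and $|v|\le\nu$ satisfy $V(x(t))\le(1-\eta)^2V_d(t)$.
- **(F$_{\rm ms}$)** $\nu\sup_\omega\|P^{1/2}(i\omega I-\bar A)^{-1}\|\le(1-\eta)\sqrt{V_0}$.

**Remark II.2** *(Relation to the Assumptions of [1]).* Those assumptions provide $\lambda>\beta$ and $\sigma\in(0,1)$ such that $P\bar A+\bar A^TP\preceq-\lambda P$ and $2\nu\|P\|^{1/2}\le\sigma(\lambda-\beta)\sqrt{V_0}$. Under $u=Kx$, the ratio $r=\sqrt{V/V_d}$ then obeys $\dot r\le-(\lambda-\beta)(r-\sigma)/2$. Also, $\int_0^\infty\|P^{1/2}e^{\bar At}\|dt\le2\|P\|^{1/2}/\lambda$. Hence both conditions hold with $\eta=1-\sigma$, provided $V\le\sigma^2V_d(0)$ on $\mathcal X_0$. •

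From now on we divide $x$, $u$ and $v$ by $\nu$, and set
$$S=\nu^2P/V_0,\qquad C=S^{1/2},\qquad G(i\omega)=C(i\omega I-A)^{-1}.$$
In these units $|v|\le1$, and $V/V_0$ becomes $|Cx|^2$. For $s>0$ define
$$E(s)=h(A)+\frac1{2\pi}\int_{-\infty}^\infty\sum_{j=1}^n\ln^+\!\big(s\,\sigma_j(G(i\omega))\big)\,d\omega . \tag{2}$$
Changing $s$ amounts to rescaling the disturbance bound. Let $H=\operatorname{tr}X_0$, where $X_0\succ0$ is the stabilizing solution of
$$A^TX_0+X_0A-X_0^2+S=0 . \tag{3}$$
Finally, let
$$\Omega=\max\{\|A\|,\|CAC^{-1}\|\},\qquad \Lambda=\ln\big(n(3+2\Omega/H)\big). \tag{4}$$

**Lemma II.3** *(Properties of the Riccati Trace).*

(i) Let $(\mathcal A,\mathcal D)$ be stabilizable and $\mathcal S\succ0$. Let $X\succ0$ be the stabilizing solution of
$$\mathcal A^TX+X\mathcal A-X\mathcal D\mathcal D^TX+\mathcal S=0. \tag{5}$$
Then, with $Z=(i\omega I-\mathcal A)^{-1}\mathcal D$,
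$$\operatorname{tr}(\mathcal D^TX\mathcal D)=2h(\mathcal A)+\frac1{2\pi}\int_{-\infty}^\infty\ln\det(I+Z^*\mathcal SZ)\,d\omega .$$

(ii) If $\operatorname{tr}A\ge0$, then $H\le80E(1/3)$, and $E(s)\le sH/2$ for $s\ge1$.

(iii) Replacing $A$ by $A+\alpha I$ in (3), with $\alpha\ge0$, increases $H$ by at most $2n\alpha$.

Part (i) is a classical consequence of Kalman's return-difference identity.

## III. Lower Bound on the Necessary Data Rate

We compare volumes in a space of disturbance signals, as in [14], [15], instead of in the state space. The relevant signals are those that the plant amplifies strongly. They need not obey the pointwise bound $|v|\le1$, so we saturate them and show that little volume is lost.

**Theorem III.1** *(Necessary Data Rate).* For every $A$ and $B$, one has $R_{\rm pk}\ge R_{\rm ms}\ge E(1/3)$.

*Proof.* Fix a scheme satisfying (MS). Let $\mathcal I$ be a finite union of compact intervals, symmetric about $0$, on which $G(i\omega)$ has no pole. For $f\in L^2([0,T];\mathbb R^n)$ and $\omega\in(2\pi/T)\mathbb Z$, put $\hat f(\omega)=T^{-1/2}\int_0^Tf(t)e^{-i\omega t}dt$.

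Let $\mathcal G$ be the real operator that multiplies $\hat f(\omega)$ by $G(i\omega)$ for $\omega\in\mathcal I$ and by zero otherwise. Let $s_1,\dots,s_k$ be its singular values exceeding $3$. Let $\mathcal E$ be the corresponding spectral subspace of $\mathcal G^*\mathcal G$, and $\Pi$ the orthogonal projection onto it. By convergence of Riemann sums,
$$\frac1T\sum_{l=1}^k\ln\frac{s_l}3\ \longrightarrow\ \frac1{2\pi}\int_{\mathcal I}\sum_j\ln^+\frac{\sigma_j(G(i\omega))}3\,d\omega . \tag{6}$$
Volumes in zero-dimensional spaces are taken to be $1$.

*Step 1: saturation loses little volume.* Let $\mathcal B=\{z\in\mathcal E:\int_0^T|z|^2\le T\}$. For $z\in\mathcal B$, define the admissible disturbance
$$v_z(t)=\frac{z(t)}{\sqrt{1+|z(t)|^2}},$$
and let $\Psi(z)=\Pi v_z$. The derivative of $\Psi$ is symmetric. On $\mathcal E$ it satisfies $D\Psi(z)\succeq\Pi\gamma\Pi\succ0$, where $\gamma$ is multiplication by $\gamma(t)=(1+|z(t)|^2)^{-3/2}$. Since $\mathcal B$ is convex, $\Psi$ is injective.

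Take an orthonormal eigenbasis $\phi_1,\dots,\phi_k$ of $\Pi\gamma\Pi$ in $\mathcal E$. The function $\sum_l|\phi_l(t)|^2$ is the same for every orthonormal basis, and $\mathcal E$ is invariant under cyclic time shifts. Hence this function is the constant $k/T$. Two applications of Jensen's inequality give
$$\ln\det D\Psi(z)\ge\sum_l\ln\int_0^T\gamma|\phi_l|^2\ge\frac kT\int_0^T\ln\gamma\ge-\frac k2\ln8 . \tag{7}$$
This estimate is a form of the Ball–Barthe determinant inequality [17].

*Step 2: one input serves little volume.* Let $\mathcal B_0\subset\mathcal X_0$ be a ball in the unstable subspace of $A$. Consider all pairs $(z,x(0))\in\mathcal B\times\mathcal B_0$, with $v=v_z$. For large $T$, every pair receives an input for which
$$\int_0^T|Cx|^2\le1.1\,T . \tag{8}$$

Fix an input $u$. The difference $d$ of two trajectories that use $u$ and satisfy (8) obeys $|\dot d-Ad|\le2$. Moreover, $|d(t)|=O(\sqrt T)$ for some $t\in[T-1,T]$. Thus $|d(T)|=O(\sqrt T)$, and the terminal states of these trajectories lie in $O(T^{n/2})$ closed unit cubes.

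Fix one such cube, with center $x_c$. Let $\Xi$ be the compact set of pairs whose trajectory under $u$ satisfies (8) and ends in this cube. Integration by parts in (1) gives, for $\omega\in\mathcal I$,
$$C\hat x(\omega)=G(i\omega)\big(\hat v_z(\omega)+B\hat u(\omega)-T^{-1/2}(x(T)-x(0))\big).$$
Let $a$ be the real signal with coefficients $T^{-1/2}x_c-B\hat u(\omega)$ on $\mathcal I$ and zero elsewhere. There are $O(T)$ frequencies in $\mathcal I$, the matrix $G$ is bounded on them, and $x(T)-x_c-x(0)=O(1)$. Therefore, on $\Xi$ and for large $T$,
$$\|\mathcal G(\Psi(z)-\Pi a)\|_{L^2}\le\|\mathcal G(v_z-a)\|_{L^2}\le\sqrt{1.1\,T}+O(1)\le\sqrt{9T/8}.$$
So $\Psi(z)$ lies in an ellipsoid of volume $\operatorname{vol}(\mathcal B)(9/8)^{k/2}/\prod_ls_l$. By (7), the projection of $\Xi$ onto $\mathcal B$ has volume at most $\operatorname{vol}(\mathcal B)\prod_l(3/s_l)$.

For fixed $z$, membership in $\Xi$ confines $e^{AT}x(0)$ to a set of diameter $\sqrt n$. The corresponding slice of $\Xi$ thus has volume $O(e^{-h(A)T})$.

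*Step 3: counting.* The sets $\Xi$ cover $\mathcal B\times\mathcal B_0$, so
$$1\le N(T)\,O(T^{n/2})\,e^{-h(A)T}\prod_l(3/s_l).$$
Take logarithms, use (6), and let $\mathcal I$ exhaust the frequencies that are not poles. ∎

The proof does not use causality. The bound holds even for an encoder that knows the whole disturbance in advance.

**Remark III.2** *(Shape Versus Volume).* For $A=0$ one has $H=\operatorname{tr}C$ and $E(s)=s\operatorname{tr}C/\pi$. The bound of [4], applied with a vanishing sampling period, gives $n(\det C)^{1/n}$. It has the better constant when $C$ is a multiple of the identity. However, it involves a geometric mean where (2) has an arithmetic mean, and can be smaller by an arbitrary factor already for $n=2$. •

## IV. Event-Triggered Control with Mean-Square Performance

Both of our designs have the decoder construct a surrogate disturbance $\tilde v$ and run the model
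$$\dot{\tilde x}=\bar A\tilde x+\tilde v,\qquad u=K\tilde x . \tag{9}$$
The mismatch $\xi=x-\tilde x$ then obeys
$$\dot\xi=A\xi+v-\tilde v , \tag{10}$$
in which $B$ and $K$ do not appear. The task is to keep $C\xi$ small with a surrogate that is only slightly larger than the true disturbance. The encoder runs a copy of the decoder, so it knows $\xi$.

### A. Requirements on the Encoding Scheme

We first discard the frequencies and directions in which the disturbance is harmless. To do so, we pass $C\xi$ through a stable filter with state $\xi_W$. The state $\chi=(\xi,\xi_W)$ satisfies
$$\dot\chi=\mathcal A\chi+\mathcal D(v-\tilde v),\qquad \mathcal A=\begin{bmatrix}A&0\\B_WC&A_W\end{bmatrix},\quad\mathcal D=\begin{bmatrix}I\\0\end{bmatrix}. \tag{11}$$

**Lemma IV.1** *(Frequency Weighting).* For $\epsilon\in(0,1]$ and $\delta>0$, there are a Hurwitz matrix $A_W$, a matrix $B_W$ and a weight $\mathcal S\succ0$ with the following properties.

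(i) The solution $X$ of (5) has $\tilde H:=\operatorname{tr}(\mathcal D^TX\mathcal D)\le2E(1/\epsilon)+\delta$.

(ii) If $\chi$ is uniformly bounded, then $\|C\xi\|_{\rm pow}\le\|\mathcal S^{1/2}\chi\|_{\rm pow}+\epsilon\|v-\tilde v\|_{\rm pow}$.

Next we need a code in which every bit removes a fixed amount of squared error, whatever the dimension.

**Lemma IV.2** *(Guaranteed Progress per Bit).* Let $M\succeq0$ satisfy $\operatorname{tr}M\le m$, and let $m,\rho>0$. There is a finite set of vectors $d$, labeled by a prefix-free binary code with lengths $\ell(d)$, with the following property. Whenever $y^TMy>\rho^2$, some $d$ satisfies
$$|y-d|^2\le|y|^2-\frac{\rho^2}{24m}\,\ell(d).$$

### B. Trigger Design and Analysis

Set $\epsilon=\eta/8$, and take $X$ and $\tilde H$ from Lemma IV.1. Define
$$\rho=\frac{\epsilon^3}3,\qquad\tau=\frac\rho{\tilde H},\qquad \kappa=\frac{1+\epsilon^{-2}}2,\qquad Q=\frac1\tau\int_0^\tau e^{\mathcal A^Ts}X\mathcal D\mathcal D^TXe^{\mathcal As}ds .$$
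The decoder keeps an estimate $\zeta$ of $\chi$. Initially $\tilde x$, $\xi_W$ and $\zeta$ are zero. Between the times $t_k=k\tau$,
$$\dot\zeta=\mathcal A\zeta-\mathcal D\tilde v,\qquad\tilde v=\kappa\,\mathcal D^TX\zeta .$$
The encoding error $x_e=\chi-\zeta$ thus obeys $\dot x_e=\mathcal Ax_e+\mathcal Dv$. The encoder transmits at $t_k$ exactly when
$$x_e^TQx_e>\rho^2 . \tag{12}$$

In that case it applies Lemma IV.2 with $y=X^{1/2}x_e$, $M=X^{-1/2}QX^{-1/2}$ and $m=2\tilde H$. It adds $X^{-1/2}d$ to $\zeta$ and repeats until (12) fails. The labels used form one packet, from which the decoder makes the same updates.

**Theorem IV.3** *(Sufficient Data Rate for Mean-Square Performance).* Assume (F$_{\rm ms}$), and let $\delta>0$. For the design above, the following hold:

(i) the inter-transmission times are at least $\tau$, and the packet sizes are uniformly bounded;

(ii) the data rate is at most $c\,\eta^{-3}(E(8/\eta)+\delta)$;

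(iii) specification (MS) is met.

Consequently, $R_{\rm ms}\le c\,\eta^{-3}E(8/\eta)$.

*Proof.* Since $\|X^{1/2}\mathcal D\|_F^2=\tilde H$, equation (5) gives $\mathcal A^TX+X\mathcal A\preceq\tilde HX$. Hence
$$\|X^{1/2}e^{\mathcal As}X^{-1/2}\|^2\le e^{\tilde H\tau}\le2,\qquad 0\le s\le\tau .$$
It follows that $\operatorname{tr}M\le2\tilde H$, so Lemma IV.2 applies. It also follows that $\|\mathcal D^TXe^{\mathcal As}\mathcal D\|\le\sqrt2\tilde H$ for these $s$.

Let $U=x_e^TXx_e$ and $z=\mathcal D^TXx_e$. Every transmitted bit lowers $U$ by at least $\rho^2/(48\tilde H)$, so the updates at each $t_k$ terminate. Afterwards (12) fails. By variation of constants, the root mean square of $z$ on $[t_k,t_{k+1})$ is then at most
$$\rho+\sqrt2\tilde H\tau\le3\rho=\epsilon^3 . \tag{13}$$
Between updates,
$$\dot U=-x_e^T\mathcal Sx_e+|z|^2+2z^Tv .$$
Since $\mathcal S\succ0$, this and (13) show that $U$ is uniformly bounded. The packet sizes are therefore bounded, which proves (i).

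We count bits by balancing the growth and decrease of $U$, as in the perceptron argument [18]. On each interval, $U$ grows by at most $(9\rho^2+6\rho)\tau\le9\rho\tau$. So at most $432\tilde HT/\rho+O(1)$ bits are sent by time $T$.

To record the timing too, write a $1$ before each label and a $0$ after each check time. The resulting string determines $u$ on $[0,T]$ and has length at most $865\tilde HT/\rho+O(1)$. Together with Lemma IV.1(i), this proves (ii).

For (iii), put $p=\mathcal D^TX\chi$ and $b=v+\kappa z$, so that $\tilde v=\kappa(p-z)$. By (13), the root mean square of $\kappa z$ on each interval is at most $\epsilon$, and that of $b$ is at most $1+\epsilon$. From (5) and (11),
$$\frac d{dt}\chi^TX\chi=-\chi^T\mathcal S\chi-\epsilon^{-2}|p|^2+2p^Tb\le-\chi^T\mathcal S\chi+\epsilon^2|b|^2 .$$
The inequality shows that $\chi$ is uniformly bounded and that $\|\mathcal S^{1/2}\chi\|_{\rm pow}\le2\epsilon$. Using $2p^Tb\le\frac12\epsilon^{-2}|p|^2+2\epsilon^2|b|^2$ in the equality gives $\|p\|_{\rm pow}\le2\epsilon^2(1+\epsilon)$. Thus
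$$\|\tilde v\|_{\rm pow}\le(1+\epsilon^2)(1+\epsilon)+\epsilon\le1+3\epsilon .$$
Lemma IV.1(ii) now yields $\|C\xi\|_{\rm pow}\le2\epsilon+\epsilon(2+3\epsilon)\le5\epsilon$. By (9) and (F$_{\rm ms}$), $\|C\tilde x\|_{\rm pow}\le(1-\eta)(1+3\epsilon)$. Therefore $\|Cx\|_{\rm pow}\le1-\eta+8\epsilon=1$. ∎

**Corollary IV.4** *(Order of the Mean-Square Data Rate).* If (F$_{\rm ms}$) holds and $\operatorname{tr}A\ge0$, then $H/80\le R_{\rm ms}\le c\,\eta^{-4}H$.

*Proof.* Combine Theorems III.1 and IV.3 with Lemma II.3(ii). ∎

## V. Periodic Control with Pointwise Performance

Specification (PK) requires pointwise bounds on both $C\xi$ and $\tilde v$. A bounded surrogate cannot remove a peak of $C\xi$ at the last moment, so peaks must be anticipated. We use a potential that penalizes a high power of the whole predicted response.

### A. Analysis of the Potential

The parameters of this section are chosen afresh. Set
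$$\rho=\frac\eta{20},\qquad q=\lceil\Lambda\rceil,\qquad\alpha=\frac Hn,\qquad\tau=\frac{\rho^2}{1200\,qH}.$$
Let $X$ be the stabilizing solution of (3) with $A+\alpha I$ in place of $A$. Put
$$F=A-X,\qquad\Gamma(t)=(S+X^2)^{1/2}e^{Ft}.$$
Note that $|\Gamma(0)y|^2=|Cy|^2+|Xy|^2$. The matrix $F+\alpha I$ is Hurwitz, and
$$(F+\alpha I)^TX+X(F+\alpha I)=-(S+X^2).$$
By Lemma II.3(iii),
$$\int_0^\infty e^{2\alpha t}\|\Gamma(t)\|_F^2\,dt=\operatorname{tr}X\le3H . \tag{14}$$

Define
$$M=\Big(\tau\int_0^\tau e^{Fs}e^{F^Ts}ds\Big)^{1/2},\qquad r(t)=400\,q\tau\int_0^t\|\Gamma(s)\|_F^2\,ds\le\rho^2 ,$$
and the potential
$$\Phi(y)=\int_0^\infty e^{2\alpha t}\Big[\big(|\Gamma(t)y|^2+r(t)\big)^q-r(t)^q\Big]dt .$$
By (14), $\Phi$ is finite. It is a nonnegative convex polynomial of degree $2q$ with $\Phi(0)=0$. Let
$$\bar\Phi=2q\rho^{2q}/\alpha,\qquad \Delta(y,d)=\Phi(y+d)-\Phi(y)-\nabla\Phi(y)^Td\ge0 .$$

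**Lemma V.1** *(Properties of the Potential).*

(i) If $\Phi(y)\le\bar\Phi$, then $|\Gamma(t)y|\le4\rho$ for all $t\ge0$.

(ii) Let $g$ be a standard Gaussian vector in $\mathbb R^n$. For all $y$ and all $|d|\le4$,
$$\Phi(e^{F\tau}y)+4\,\mathbb E\,\Delta\big(e^{F\tau}y,M(d+g)\big)\le e^{-2\alpha\tau}\Phi(y)+\tfrac12\alpha\tau\bar\Phi .$$

The Gaussian vector is only a tool of the analysis. The next lemma replaces it by a small fixed codebook.

**Lemma V.2** *(A Small Codebook).* There is a set $\mathcal K\subset\mathbb R^n$ of at most $c\,n\ln(2q)$ points with the following property. For all $y_1,y_2\in\mathbb R^n$, if the set
$$\{a:\ \Phi(y_1-Ma)+\Phi(y_2+Ma)\le\bar\Phi\} \tag{15}$$
has standard Gaussian measure at least $e^{-4}/16$, then it meets $\mathcal K$.

### B. Controller Design and Analysis

The decoder keeps an estimate $\zeta$ of $\xi$, and the encoding error is $x_e=\xi-\zeta$. Initially $\zeta(0)=0$. One initial packet selects $\tilde x(0)$ from a finite net of $\mathcal X_0$, fine enough that $\Phi(x_e(0))\le\bar\Phi$.

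Between the times $t_k=k\tau$, the decoder uses (9) with
$$\tilde v=X\zeta+w,\qquad\dot\zeta=F\zeta-w .$$
For $0\le s<\tau$, the vector $w(t_k+s)$ has length $1+5\rho$ and points along
$$e^{F^T(\tau-s)}\,\nabla\Phi\big(e^{F\tau}\zeta(t_k)\big). \tag{16}$$
It is zero if this gradient vanishes.

At $t_k$, $k\ge1$, the encoder sends the index of a point $a\in\mathcal K$ minimizing
$$\Phi\big(x_e(t_k^-)-Ma\big)+\Phi\big(\zeta(t_k^-)+Ma\big).$$
Both sides then set $\zeta(t_k)=\zeta(t_k^-)+Ma$. Choosing greedily against a potential, and analyzing the choice through a random one, is an idea from online vector balancing [19].

**Theorem V.3** *(Sufficient Data Rate for Pointwise Performance).* Assume (F$_{\rm pk}$). The design above meets (PK). After the initial packet, it sends at most $c\,\eta^{-2}H\Lambda$ packets per unit time, each of a fixed size of at most $c\Lambda$ bits. Consequently, $R_{\rm pk}\le c\,\eta^{-2}H\Lambda^2$.

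*Proof.* The claims about packets follow from the definition of $\tau$ and Lemma V.2. We prove by induction that
$$\Phi(x_e(t_k))+\Phi(\zeta(t_k))\le\bar\Phi . \tag{17}$$
This holds for $k=0$. Assume it for some $k$.

*Step 1: behavior between transmissions.* By (10), $\dot x_e=Ax_e+v=Fx_e+b$, where $b=v+Xx_e$. As long as $|\Gamma(0)x_e|\le5\rho$, we have $|b|\le1+5\rho\le2$. Lemma V.1(i) and (14) then give
$$|\Gamma(0)x_e(t_k+s)|\le4\rho+2\int_0^\tau\|\Gamma\|\le4\rho+2\sqrt{3H\tau}<5\rho .$$
By continuity, the bound persists throughout the interval. The same estimate applies to $\zeta$, since $|w|\le2$. Thus, on $[t_k,t_{k+1})$,
$$|b|\le1+5\rho,\qquad|C\xi|\le10\rho=\frac\eta2,\qquad|\tilde v|\le1+10\rho=1+\frac\eta2 . \tag{18}$$

*Step 2: the state before the next transmission.* Put $y_1=e^{F\tau}x_e(t_k)$ and $y_2=e^{F\tau}\zeta(t_k)$. The matrix $M^2/\tau$ is the reachability Gramian of $(F,I)$ on $[0,\tau]$, and both $b$ and $w$ have $L^2$ norm at most $2\sqrt\tau$ there. Hence there are vectors with $|\bar b|,|\bar w|\le2$ such that
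$$x_e(t_{k+1}^-)=y_1+M\bar b,\qquad\zeta(t_{k+1}^-)=y_2-M\bar w .$$
By (16) and the bound on $b$ in (18),
$$\nabla\Phi(y_2)^TM(\bar b-\bar w)=\int_0^\tau\big(e^{F^T(\tau-s)}\nabla\Phi(y_2)\big)^T(b-w)(t_k+s)\,ds\le0 . \tag{19}$$

*Step 3: a good codeword exists.* Try $a=\bar b+g$, with $g$ standard Gaussian. The quantity that the encoder minimizes becomes
$$\Phi(y_1-Mg)+\Phi\big(y_2+M(\bar b-\bar w+g)\big).$$
By (19), it is at most $\Phi(y_1)+\Phi(y_2)+L+D$, where
$$L=\big(\nabla\Phi(y_2)-\nabla\Phi(y_1)\big)^TMg,\qquad D=\Delta(y_1,-Mg)+\Delta\big(y_2,M(\bar b-\bar w+g)\big).$$
By symmetry, $L\le0$ with probability at least $1/2$. By Markov's inequality, $D\le4\,\mathbb ED$ with probability at least $3/4$. When both occur, Lemma V.1(ii) and (17) bound the quantity by
$$(e^{-2\alpha\tau}+\alpha\tau)\bar\Phi\le\bar\Phi ,$$
where we used $2\alpha\tau\le1$.

Let $\mathcal Y$ be the set (15) formed with $x_e(t_{k+1}^-)$ and $\zeta(t_{k+1}^-)$. We have shown that $\bar b+g\in\mathcal Y$ with probability at least $1/4$. A Gaussian change of measure and the Cauchy–Schwarz inequality give
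$$\tfrac14\le\mathbb E\big[1_{\mathcal Y}(g)\,e^{\bar b^Tg-|\bar b|^2/2}\big]\le\mathbb P(g\in\mathcal Y)^{1/2}\,e^{|\bar b|^2/2}.$$
So $\mathbb P(g\in\mathcal Y)\ge e^{-4}/16$, and $\mathcal Y$ meets $\mathcal K$. This proves (17) for $k+1$. Therefore (18) holds at all times.

*Step 4: performance.* By (9), (18) and the convexity of $\mathcal X_0$, the signal $\tilde x/(1+\eta/2)$ is one of the solutions in (F$_{\rm pk}$). Since $V_d\ge V_0$,
$$|Cx|\le\Big(1+\frac\eta2\Big)(1-\eta)\sqrt{V_d/V_0}+\frac\eta2\le\sqrt{V_d/V_0}.$$
This is (PK). ∎

**Corollary V.4** *(Limit on the Benefit of Event-Triggering).* If (F$_{\rm pk}$) holds and $\operatorname{tr}A\ge0$, then
$$H/80\le R_{\rm pk}\le c\,\eta^{-2}H\Lambda^2 .$$
In particular, the rate of the periodic design is at most $c\,\eta^{-2}\Lambda^2$ times that of any scheme meeting (PK).

*Proof.* Combine Theorems III.1 and V.3 with Lemma II.3(ii). ∎

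**Remark V.5** *(Role of the Trace Condition).* Theorems III.1, IV.3 and V.3 hold for every $A$. The condition $\operatorname{tr}A\ge0$ serves only to compare $H$ with $E$, and it cannot simply be dropped. For $A=-2$, $S=1$ and $\mathcal X_0=[-\frac12,\frac12]$, the input $u=0$ meets (PK), although $H=\sqrt5-2>0$. •

## VI. An Example

We show that pointwise performance can cost more than mean-square performance by an unbounded factor.

**Proposition VI.1** *(A Logarithmic Factor Is Necessary).* There is a sequence of plants with $\operatorname{tr}A=0$, satisfying (F$_{\rm pk}$) and (F$_{\rm ms}$) with $\eta=1/2$, along which $\Lambda\to\infty$ and $R_{\rm pk}\ge c\,H\sqrt\Lambda$.

*Proof.* Let $n=2m$, $\theta=8/\sqrt m$ and $\omega_j=2\pi3^j/\theta$. Let $A$ be block diagonal with blocks $\left[\begin{smallmatrix}0&-\omega_j\\\omega_j&0\end{smallmatrix}\right]$, $j=1,\dots,m$. Take $f=(1,0,\dots,1,0)^T$ and
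$$B=I,\quad P=I+ff^T,\quad\nu=V_0=V_d(0)=1,\quad\mathcal X_0=\{V\le1/4\}.$$
The gain $K=-A-2\|P\|^{1/2}I$ satisfies both conditions with $\eta=1/2$.

Since $S\succeq I$ and $A$ is skew-symmetric, $X_0\succeq I$. Testing the linear-quadratic problem behind (3) with the feedback $-x$ gives $H\le(\operatorname{tr}S+n)/2$. Thus $2m\le H\le5m/2$. Also $\Omega\le\sqrt{m+1}\,\omega_m$, so $\ln n\le\Lambda\le cm$.

For $d=(d_1,\dots,d_m)\in(\mathbb R^2)^m$, let $|d|_*=\sum_j|d_j|$. The unit ball of this norm has volume $(2\pi)^m/(2m)!$. Choose a maximal subset of $\{|d|\le\theta\}$ whose points have pairwise $|\cdot|_*$-distances greater than $4$. By volume comparison, its size is at least
$$\Big(\frac\theta4\Big)^{2m}\frac{(2m)!}{2^m\,m!}\ge2^m .$$

Start from $x(0)=0$ and divide time into blocks of length $2\theta$. In each block select a point $d$ of this subset. In local time, apply $v(t)=e^{A(t-\theta)}d/\theta$ during the first half and $v=0$ during the second. The first half adds $d$ to the state.

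Suppose that two different sequences of selections receive the same input. Let $d\ne d'$ be their first differing selections. During the second half of that block, the difference between their values of $f^Tx$ has the form
$$\sum_j|d_j-d_j'|\cos(\omega_jt+\varphi_j),\qquad0\le t\le\theta .$$
Average this against the Riesz product $\prod_j(1+\cos(\omega_jt+\varphi_j))$, which is nonnegative. By uniqueness of balanced ternary expansions, the product has mean $1$ and the weighted average equals $|d-d'|_*/2>2$. This contradicts (PK), which forces $|f^Tx|\le1$ on both trajectories.

Hence $N(2k\theta)\ge2^{mk}$ for all $k$, and $R_{\rm pk}\ge m^{3/2}(\ln2)/16\ge c\,H\sqrt\Lambda$. ∎

## VII. Conclusions

We have bounded the data rate needed for guaranteed performance under bounded disturbances, assuming that unquantized feedback meets the specification with a margin. For mean-square performance, the integral (2) determines the rate of every such plant, up to margin-dependent factors in the rate and the disturbance level. When $\operatorname{tr}A\ge0$, one Riccati trace determines it up to margin-dependent factors. The same trace then determines the pointwise rate up to an additional factor $\Lambda^2$, and periodic transmission achieves that bound.

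Several questions remain. The worst-case logarithmic factor lies between $\sqrt\Lambda$ and $\Lambda^2$. For strongly damped plants our pointwise bounds need not match. The constants and the powers of $\eta$ have not been optimized, and the codebook of Lemma V.2 is not explicit. We have also not treated communication delays, which [1] allows.

## Appendix

*Proof of Lemma II.3.* (i) Let $\lambda_j$ and $\mu_j$ be the eigenvalues of $\mathcal A$ and of $\mathcal A-\mathcal D\mathcal D^TX$. The return-difference identity gives
$$\det(I+Z^*\mathcal SZ)=|\det(I+\mathcal D^TXZ)|^2=\prod_j\frac{|i\omega-\mu_j|^2}{|i\omega-\lambda_j|^2}.$$
Integrate the logarithm over growing symmetric intervals, using $\int\ln(1+a^2/\omega^2)\,d\omega=2\pi|a|$. After division by $2\pi$, the result is $\sum|\operatorname{Re}\mu_j|-\sum|\operatorname{Re}\lambda_j|$. The first sum is $\operatorname{tr}(\mathcal D^TX\mathcal D)-\operatorname{tr}\mathcal A$, and the second is $2h(\mathcal A)-\operatorname{tr}\mathcal A$.

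(ii) Let $X(s)$ solve (3) with $s^2S$ in place of $S$, and put $H(s)=\operatorname{tr}X(s)$. Let $Y\succ0$ solve $(A-X)Y+Y(A-X)^T+I=0$. The Riccati equation and its derivative in $s$ give
$$H(s)=s^2\operatorname{tr}(SY)+\operatorname{tr}(X^2Y),\qquad sH'(s)=2s^2\operatorname{tr}(SY).$$
Also $\operatorname{tr}Y^{-1}=2(H(s)-\operatorname{tr}A)\le2H(s)$. By the Cauchy–Schwarz inequality, $H(s)^2\le\operatorname{tr}(X^2Y)\operatorname{tr}Y^{-1}$, so $\operatorname{tr}(X^2Y)\ge H(s)/2$. Hence $sH'(s)\le H(s)$, and $H(s)/s$ is nonincreasing. By (i), $E(s)\le H(s)/2\le sH/2$ for $s\ge1$.

Considering $\sigma\le6$ and $\sigma\ge6$ separately shows that
$$\ln(1+\sigma^2/400)\le\tfrac1{40}\ln(1+\sigma^2)+2\ln^+(\sigma/3).$$
With (i), this yields $H/20\le H(1/20)\le H/40+2E(1/3)$. Thus $H\le80E(1/3)$.

(iii) Write $H[A]$ to show the dependence on $A$. The integral in (i) is the same for $A$ and $-A$, so $H[A]=H[-A]+2\operatorname{tr}A$. Multiplication by $e^{-\alpha t}$ maps state-input trajectories of $\dot x=-Ax+w$ to those of $\dot x=-(A+\alpha I)x+w$. It does not increase the cost $\int(x^TSx+|w|^2)$. Hence $H[-A-\alpha I]\le H[-A]$, and the claim follows. ∎

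*Proof of Lemma IV.1.* The matrix $G^{-1}=(i\omega I-A)C^{-1}$ is a polynomial in $\omega$. Let $\Theta(\omega)$ be the positive part of the Hermitian matrix $I-\epsilon^2(G^{-1})^*G^{-1}$. It is continuous and compactly supported, and $\Theta(-\omega)=\overline{\Theta(\omega)}$.

Fix $\delta_1>0$. Map the imaginary axis to the unit circle, approximate $\Theta+2\delta_1I$ within $\delta_1$ by a Fejér mean, and take a spectral factor. This gives a real, proper, stable rational matrix $W$ with
$$\Theta\preceq W^*W\preceq\Theta+3\delta_1I .$$
Let $(A_W,B_W,C_W,D_W)$ be a stable realization of $W$. Put $\mathcal C=[D_WC\ \ C_W]$ and $\mathcal S=\mathcal C^T\mathcal C+\delta_2I$, with $\delta_2>0$. The pair $(\mathcal A,\mathcal D)$ is stabilizable, and $h(\mathcal A)=h(A)$.

By Lemma II.3(i) and dominated convergence, as $\delta_2\to0$ the number $\tilde H$ tends to a limit no larger than
$$2h(A)+\frac1{2\pi}\int\sum_j\ln\big(1+\max\{\sigma_j^2-\epsilon^2,0\}+3\delta_1\sigma_j^2\big)\,d\omega ,$$
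where $\sigma_j=\sigma_j(G(i\omega))$. For $\sigma\ge\epsilon$ we have $1+\sigma^2-\epsilon^2\le\sigma^2/\epsilon^2$. The limit of the last display as $\delta_1\to0$ is therefore at most $2E(1/\epsilon)$. Choosing $\delta_1$ and then $\delta_2$ small proves (i).

For (ii), the definition of $\Theta$ gives, for all complex $y$,
$$|Cy|^2\le|W(i\omega)Cy|^2+\epsilon^2|(i\omega I-A)y|^2 .$$
Extend $\xi|_{[0,T]}$ to a function $\bar\xi$ on $\mathbb R$ by tapering it linearly to zero on $[-1,0]$ and $[T,T+1]$. By Plancherel's theorem,
$$\|C\bar\xi\|_{L^2}\le\|WC\bar\xi\|_{L^2}+\epsilon\|\dot{\bar\xi}-A\bar\xi\|_{L^2}.$$
Since $\chi$ is bounded and $A_W$ is Hurwitz, the two signals on the right differ from $\mathcal C\chi\,1_{[0,T]}$ and $(v-\tilde v)1_{[0,T]}$ by $O(1)$ in $L^2$. Divide by $\sqrt T$ and let $T\to\infty$. ∎

*Proof of Lemma IV.2.* Work in an eigenbasis of $M$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. For $j\ge0$, let $y^{(j)}$ be the projection of $y$ onto the coordinates with indices in $[2^j,2^{j+1})$. Summing over nonempty blocks,
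$$\sum_j2^j\mu_{2^j}\le2m,\qquad\rho^2<\sum_j\mu_{2^j}|y^{(j)}|^2 .$$
So some $j$ satisfies $|y^{(j)}|^2\ge r_j^2:=2^j\rho^2/(2m)$.

The unit sphere of block $j$ has a $1$-net of at most $3^{2^j}$ points. One of them, $\vartheta$, satisfies $\vartheta^Ty\ge r_j/2$. For $d=r_j\vartheta/2$,
$$|y-d|^2\le|y|^2-\frac{r_j^2}4=|y|^2-\frac{2^j\rho^2}{8m}.$$
Label $d$ by $j$ in unary, using $j+1$ bits, followed by $2^{j+1}$ bits identifying $\vartheta$. This code is prefix-free, and $\ell(d)\le3\cdot2^j$. ∎

*Proof of Lemma V.1.* (i) Let $y(t)=e^{Ft}y$ and $p(t)=Xy(t)$. The Riccati equation for $X$ gives
$$\frac d{dt}\begin{bmatrix}Cy\\p\end{bmatrix}=\begin{bmatrix}CAC^{-1}&-C\\-C&-A^T-2\alpha I\end{bmatrix}\begin{bmatrix}Cy\\p\end{bmatrix}.$$
By (3), $\|S\|\le H^2+2\Omega H$, so $\|C\|\le H+\Omega$. Since $\alpha\le H$, the matrix above has norm at most $\Omega'=3H+2\Omega$. The vector $(Cy(t),p(t))$ has norm $|\Gamma(t)y|$. Hence $|\Gamma(t+s)y|\ge e^{-\Omega's}|\Gamma(t)y|$, and
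$$\bar\Phi\ge\int_t^\infty|\Gamma(s)y|^{2q}ds\ge\frac{|\Gamma(t)y|^{2q}}{2q\Omega'} .$$
Because $\Omega'/\alpha=e^\Lambda\le4^q$ and $4q^2\le4^q$, we conclude that
$$|\Gamma(t)y|^{2q}\le4q^2e^\Lambda\rho^{2q}\le(4\rho)^{2q}.$$

(ii) Write $\psi(z,r)=(|z|^2+r)^q$. Let $\delta\psi$ be the remainder of its first-order Taylor expansion in $z$ for an increment $\vartheta$, and put $\varrho=(|z|^2+r)^{1/2}$. Expanding $(\varrho^2+2z^T\vartheta+|\vartheta|^2)^q$ and bounding term by term gives
$$\delta\psi\le(\varrho+|\vartheta|)^{2q}-\varrho^{2q}-2q\varrho^{2q-1}|\vartheta|\le2\sum_{j=1}^q\binom{2q}{2j}\varrho^{2q-2j}|\vartheta|^{2j}.$$
The second inequality follows by adding the same expression with $-|\vartheta|$ in place of $|\vartheta|$, which is nonnegative by convexity.

Now take $\vartheta=\Gamma(t)M(d+g)$, and let
$$\varsigma^2=\|\Gamma(t)M\|_F^2=\tau\int_t^{t+\tau}\|\Gamma\|_F^2 .$$
The singular value decomposition and Jensen's inequality give $\mathbb E|\Gamma(t)Mg|^{2j}\le(2j-1)!!\,\varsigma^{2j}$. Since $|d|\le4$, Minkowski's inequality yields $\mathbb E|\vartheta|^{2j}\le(2j-1)!!\,(5\varsigma)^{2j}$. Moreover,
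$$\binom{2q}{2j}(2j-1)!!\le(2q)^j\binom qj .$$
Therefore
$$4\,\mathbb E\,\delta\psi\le\sum_{j=1}^q\binom qj\varrho^{2q-2j}(400q\varsigma^2)^j=\psi(z,r+400q\varsigma^2)-\psi(z,r).$$

Apply this with $z=\Gamma(t+\tau)y$ and $r=r(t)$, noting that $r(t)+400q\varsigma^2=r(t+\tau)$. After integration, the left side of (ii) is at most
$$\int_0^\infty e^{2\alpha t}\big[\psi(\Gamma(t+\tau)y,r(t+\tau))-r(t)^q\big]dt\le e^{-2\alpha\tau}\Phi(y)+\int_0^\infty e^{2\alpha t}\big[r(t+\tau)^q-r(t)^q\big]dt .$$
By $r\le\rho^2$, Fubini's theorem and (14), the last integral is at most
$$q\rho^{2q-2}\cdot400q\tau\cdot3H\tau=q\tau\rho^{2q}=\tfrac12\alpha\tau\bar\Phi .$$
This proves (ii). ∎

*Proof of Lemma V.2.* We use two published results.

- A family of sets defined by one polynomial inequality of degree at most $d$, with $k$ real parameters, has VC dimension at most $2k\log_2(8ed)$ [20].
- Let a measurable family of VC dimension at most $D\ge1$, a probability measure and $\epsilon\in(0,\frac12)$ be given. Then some set of at most $c(D/\epsilon)\ln(1/\epsilon)$ points meets every member of measure at least $\epsilon$ [21], [22]. Semialgebraic families satisfy the measurability requirement.

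The sets (15) have $k=2n$ parameters and degree $d=2q$. Apply the second result to the standard Gaussian measure, with $\epsilon=e^{-4}/16$. ∎
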